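# Finding multiple minima with finitely many local runs: a tolerance-free algorithm and sharp regularity conditions

Claude

*Autonomous unpublished manuscript*

**Abstract** We present an asynchronously parallel multistart algorithm that has no tolerance to be matched to the objective. Suppose that the objective is Hölder continuous on a compact domain, that its local minimizers form finitely many compact connected sets, and that evaluations are scheduled fairly. Suppose also that the local method converges to a minimum and is either a descent method or stable near minima. Then, with a sampling scheme that depends only on the domain, the algorithm almost surely starts finitely many local runs and keeps exactly one for each minimum. This removes the smoothness, interiority, and tolerance hypotheses from a guarantee of Larson and Wild, whose finiteness claim we show to fail for a polynomial with a degenerate saddle. We also determine the regularity that such a guarantee requires when the domain is a box of dimension at least two and the local method is a black box. It is attainable for a family of moduli of continuity if and only if one modulus dominates the family. It is attainable from comparisons alone on a Denjoy–Carleman class if and only if the class is quasianalytic.

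**Keywords** Multistart · Global optimization · Derivative-free optimization · Parallel optimization algorithms · Impossibility results

**Mathematics Subject Classification** 65K05 · 90C26 · 90C56 · 26E10

## 1 Introduction

We study how to locate all local minima of

$$\underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\qquad\text{subject to: } x\in\mathcal D, \tag{1}$$

where $\mathcal D$ is compact, $f$ is continuous and known only through evaluations, and $c$ evaluations can proceed concurrently. A multistart algorithm samples $\mathcal D$ and launches a local optimization method from selected samples. Runs are expensive, so one wants only finitely many of them, even though sampling never stops. One also wants every minimum to be *identified*, meaning that some run reaches it or converges to it.

Larson and Wild [12, Theorems 1 and 2] state both guarantees for their algorithm APOSMM. They assume that $f$ is twice continuously differentiable, that its minimizers are separated and interior, and that the local method is strictly descent. They also assume that two input tolerances are small enough for the unknown objective. We ask which of these hypotheses are needed.

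We keep their manager–worker structure but change the test for starting a run. A sample starts a run only if a barrier of a prescribed, slowly vanishing height separates it from all better samples and from all retained runs. For a local method that converges to minima, and under fair scheduling, we obtain the following.

- Both guarantees hold for every Hölder objective with finitely many minima, with one choice of parameters (Theorems 1 and 2, Corollary 1). Minima may be degenerate, may lie on the boundary, and may be continua. The local method may be either a descent method or merely stable near minima.
- For a descent method, the number of redundant runs is bounded in terms of the samples and the modulus of continuity of $f$ alone. This bound, and the identification of each isolated minimum, persist when there are infinitely many minima in the sense of Assumption 1.
- On a convex body, a variant that only compares function values has the same guarantees for real-analytic objectives, and more generally for smooth objectives that are nowhere flat (Corollary 2).

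Section 4 shows that these results cannot be extended much further. APOSMM's test starts infinitely many runs on a polynomial, so [12, Theorem 1] is not correct as stated (Proposition 1). On a box with $n\ge2$, we characterize the families of moduli of continuity for which *any* algorithm has both guarantees (Theorem 3). We also characterize the Denjoy–Carleman classes for which any comparison-based algorithm has them (Theorem 4). In particular, no algorithm handles all continuous functions, and no comparison-based algorithm handles all $C^\infty$ functions.

We close this section with notation. Neighborhoods and local minimizers are taken relative to $\mathcal D$, and $\mathcal B(x,r)$ is an open Euclidean ball. A *minimum* is a nonempty compact connected set $\mathcal X\subseteq\mathcal D$ on which $f$ is constant and which has a neighborhood where $f$ is strictly larger off $\mathcal X$. For example, a strict local minimizer is a minimum. Distinct minima are disjoint, because the intersection of two minima is open and closed in each. We let $N\le\infty$ be their number.

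A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes only at $0$. The class $C^\omega$ consists of those $f$ with $|f(x)-f(y)|\le C\omega(\|x-y\|)$ on $\mathcal D$ for some $C$.

## 2 Background

Multi-Level Single Linkage (MLSL) [15,16] starts a run from a sample that has no better sample within a shrinking radius. Its analysis treats smooth objectives and sets aside fixed neighborhoods of the boundary and of the stationary points. The algorithms in [11,12] add concurrent evaluations and reuse points from local runs. MANSO [9] extends MLSL to noisy evaluations, assuming a $C^2$ objective with separated stationary points. Safey El Din, Scholten, and Trélat [17] approximate all local minimizers of a Morse function through polynomial approximation, with guarantees when regularity constants are known.

The closest earlier multistart rule is Locatelli's nonmonotonic MLSL [13]. It weakens the hypotheses of MLSL by allowing sequences of samples that do not decrease monotonically. Our test also uses such sequences.

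Ignoring basins that are shallower than a threshold is the idea of persistence-based clustering [5] and of cluster-tree pruning [4]. It has been used to estimate modes [7] and modal sets [10]. We take from [4] the device of letting the threshold vanish slowly, so that Hölder constants need not be known. Our comparison-based variant is related to pruning clusters by their size [19].

These statistical results concern an estimate computed from a given sample. We must instead control the cumulative number of runs over an infinite horizon, while the runs converge at unknown rates.

Arguments that hide a feature where an algorithm has not looked are classical in global optimization [18], and Donoho [6] showed that the number of modes of a density admits only one-sided inference. Our lower bounds hide a narrow exit from a well rather than the well itself. We know of no earlier result corresponding to Theorem 3 or Theorem 4.

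## 3 Algorithmic details and theory

### 3.1 Algorithmic description

The algorithm draws from a stream $x_1,x_2,\ldots$ of points in $\mathcal D$ and makes its decisions in *stages*. Stage $j$ takes place once all of $S_j=\{x_1,\ldots,x_{m_j}\}$ has been evaluated. Its parameters satisfy

$$m_{j+1}>m_j,\qquad 0<r_{j+1}\le r_j/2,\qquad \delta_j=2^{-j}.$$

One sample is *better* than another if it has a smaller value of $f$, with ties broken by position in the stream. Barriers are measured by a height $h_j$, for which we offer two choices:

$$h_j(x)=f(x)\quad\text{(value version)},\qquad h_j(x)=\frac{|\{i\le m_j: f(x_i)\le f(x)\}|}{m_j}\quad\text{(rank version)}.$$

The rank version needs only comparisons.

An *$r$-path* is a finite sequence in $\mathcal D$ whose consecutive points are at most $r$ apart. Evaluated points $x$ and $y$ are *linked at stage $j$* if they are joined by an $r_j$-path whose intermediate points $p$ lie in $S_j$ and satisfy

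$$h_j(p)\le\max\{h_j(x),h_j(y)\}+\delta_j. \tag{2}$$

As in [12], every run has a current *candidate*, which is initially its starting point. A run is *retained*, even after it terminates, until it is discarded. A run that is never discarded *survives*.

**Table 1** Conditions checked at stage $j$

| | |
|---|---|
| (T1) | $x\in S_j$ is not linked to a better point of $S_j$ |
| (T2) | $x$ is not linked to the candidate of any retained run |
| (T3) | The run's candidate is linked to the candidate of a retained run that was started later |

A sample satisfying (T1) is a *leader*. Two distinct leaders are never linked.

**Algorithm 1** Asynchronous multistart with a barrier test

*Input:* $c$ workers, a local method, a stream, and sequences $r_j$ and $m_j$.

1. Set $j=1$ and $Q=\emptyset$, and give each worker a point from the stream.
2. Receive an evaluated point from a worker.
3. If the point belongs to a retained run, pass the result to that run, update its candidate, and add its next request (if any) to the queue $Q$.
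4. While all of $S_j$ has been evaluated:
   - (a) Discard all runs satisfying (T3), and remove their requests from $Q$.
   - (b) Go through $S_j$ in order. Start a run from each point that satisfies (T1) and (T2), and add its first request to $Q$.
   - (c) Increment $j$.
5. Give the worker a point from $Q$ or the next point from the stream, and return to Line 2.

No worker waits for a stage to finish.

### 3.2 Convergence result

We begin with the assumptions on the problem and the local method.

**Assumption 1** The set $\mathcal D$ is compact, $f$ is continuous, and every local minimizer belongs to a minimum.

This holds with $N<\infty$ whenever the local minimizers form finitely many disjoint compact connected sets. Indeed, $f$ has only countably many locally minimal values, so it is constant on each such set $\mathcal X$. Then $f\ge f(\mathcal X)$ on an open neighborhood that misses the other sets, and any point of equality there is a local minimizer. In particular, Assumption 1 is weaker than [12, Assumption 1].

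**Assumption 2** A run that is advanced forever produces evaluated candidates $z_0,z_1,\ldots$, each after finitely many evaluations, where $z_0$ is its starting point. A run that terminates repeats its last candidate. We assume (A) together with at least one of (B) and (C).

- (A) We have $\operatorname{dist}(z_i,\mathcal X)\to0$ for some minimum $\mathcal X$, called the run's *target*.
- (B) For each $i$, the points $z_i$ and $z_{i+1}$ lie in a connected subset of $\{f\le f(z_i)\}$.
- (C) We have $N<\infty$. Moreover, for each neighborhood $\mathcal U$ of a minimum, there is a neighborhood $\mathcal V$ of that minimum such that runs started in $\mathcal V$ have all their candidates in $\mathcal U$.

A method that is strictly descent in the sense of [12] satisfies (B), with its descent iterates as candidates. Condition (C) is a capture property of the kind familiar from gradient methods [1]. It allows uphill steps and jumps over barriers.

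**Assumption 3** There are a continuous function $h=g\circ f$, with $g$ strictly increasing on $f(\mathcal D)$, and an index $J$ such that, for every $j\ge J$,

$$\operatorname{dist}(x,S_j)\le r_j/4\quad\text{for all }x\in\mathcal D, \tag{3a}$$
$$|h(x)-h(y)|\le\delta_j/8\quad\text{whenever }\|x-y\|\le r_j, \tag{3b}$$
$$|h_j(x)-h(x)|\le\delta_j/16\quad\text{for all }x\in\mathcal D. \tag{3c}$$

The algorithm knows neither $h$ nor $J$. Section 3.3 gives parameters for which Assumption 3 holds almost surely on whole classes of objectives. The present subsection is deterministic, and Assumptions 1 and 3 are in force throughout it.

The functions $h$ and $f$ order points in the same way, so we work with $h$. An *$(r,\delta)$-chain* from $x$ to $y$ is an $r$-path along which $h\le\max\{h(x),h(y)\}+\delta$. We say that $x$ *descends to* a point or set if, for every $r>0$, it is joined to that point or set by an $r$-path along which $h\le h(x)$.

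Any two points of a connected set are joined by an $r$-path within the set. Hence, under Assumptions 2(A) and 2(B), each candidate of a run descends to all later candidates and to the run's target.

**Lemma 1** *Let $j\ge J$.*

*(a) Points that are linked at stage $j$ are joined by an $(r_j,9\delta_j/8)$-chain.*

*(b) Points joined by an $(r_j/2,3\delta_j/4)$-chain are linked at stage $j$.*

*(c) Points that descend to the same minimum are linked at stage $j$.*

*(d) Let $J\le l<j$. Suppose that $\bar x$ descends to $x$, that $\bar y$ descends to $y$, and that $x$ and $y$ are linked at stage $j$. Then $\bar x$ and $\bar y$ are joined by an $(r_l/2,9\delta_l/16)$-chain, and so they are linked at stage $l$.*

*Proof* Part (a) follows from (2) and two uses of (3c).

For (b), replace each intermediate point of the chain by a nearest point of $S_j$. By (3a), the result is an $r_j$-path. By (3b) and (3c), the new points satisfy (2), since $\frac34+\frac18+\frac2{16}=1$.

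In (c), the minimum is connected and its height is at most that of either point. The two points are therefore joined by an $(r_j/2,0)$-chain, and (b) applies.

For (d), the chain from (a) is an $(r_l/2,9\delta_l/16)$-chain. Extend it at both ends by descending $(r_l/2)$-paths, note that $h(x)\le h(\bar x)$ and $h(y)\le h(\bar y)$, and apply (b). □

The next lemma surrounds each minimum by a set that low paths cannot leave.

**Lemma 2** *Let $\mathcal U$ be a neighborhood of a minimum $\mathcal X$. There are $\rho,\eta>0$ such that the compact set*

$$\mathcal W=\{x\in\mathcal D:\operatorname{dist}(x,\mathcal X)\le\rho,\ h(x)\le h(\mathcal X)+\eta\}$$

*lies in $\mathcal U$ and has the following properties.*

*(a) We have $h>h(\mathcal X)$ on $\mathcal W\setminus\mathcal X$.*

*(b) Every $\rho$-path or connected set in $\{h\le h(\mathcal X)+\eta\}$ that meets $\mathcal W$ lies in $\mathcal W$.*

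*(c) For all large $j$, if $x\in\mathcal W$ is linked to $y$ at stage $j$ and $h(x),h(y)\le h(\mathcal X)+\eta/2$, then $y\in\mathcal W$.*

*Proof* Choose $\rho$ so that the points within distance $2\rho$ of $\mathcal X$ lie in $\mathcal U$ and, off $\mathcal X$, satisfy $h>h(\mathcal X)$. By compactness, there is an $\eta>0$ with $h>h(\mathcal X)+\eta$ on the shell $\rho\le\operatorname{dist}(x,\mathcal X)\le2\rho$. A $\rho$-path cannot step over this shell, which proves (b). Part (c) follows from (b) and Lemma 1(a) once $j\ge J$, $r_j\le\rho$, and $9\delta_j/8\le\eta/2$. □

We call $\mathcal W$ a *well* of $\mathcal X$. Its *core* is $\mathcal W\cap\{h\le h(\mathcal X)+\eta/2\}$, which is again a neighborhood of $\mathcal X$.

**Lemma 3** *Let $N<\infty$, and let $\mathcal W_1,\ldots,\mathcal W_N$ be disjoint wells of the minima $\mathcal X_1,\ldots,\mathcal X_N$. Then every point of $\mathcal W_i$ descends to $\mathcal X_i$. Moreover, the largest distance from a stage-$j$ leader to $\bigcup_i\mathcal X_i$ tends to zero.*

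*Proof* For $x\in\mathcal D$ and $r>0$, let $\mathcal E$ be the set of points reachable from $x$ by $r$-paths along which $h\le h(x)$. This set is closed. Let $e$ minimize $h$ over $\mathcal E$. A lower point within distance $r$ of $e$ would belong to $\mathcal E$, so $e$ is a local minimizer and lies in a minimum.

If $x\in\mathcal W_i$ and $r$ is small, then $\mathcal E\subseteq\mathcal W_i$ by Lemma 2(b). Thus $e\in\mathcal X_i$, which proves the first claim.

Now let $x$ be a leader at a stage $j\ge J$, and take $r=r_j/2$. Let $\mathcal X_i$ contain $e$, and let $y\in S_j$ be nearest to $e$. Then $x$ and $y$ are joined by an $(r_j/2,0)$-chain, so they are linked. Since $x$ is a leader,

$$h(x)\le h(y)\le h(\mathcal X_i)+\delta_j/8.$$

For large $j$, Lemma 2(b) applied to the path from $x$ to $e$ gives $x\in\mathcal W_i$. The second claim follows from the displayed bound, Lemma 2(a), and compactness. □

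We can now bound the number of runs.

**Theorem 1** *Let Assumptions 1–3 hold. There is an index $J'$, independent of the order and timing of evaluations, such that the runs started at stages $j\ge J'$ all survive and have distinct targets. Consequently, with $K=\sum_{j<J'}m_j$, Algorithm 1 discards at most $K$ runs and starts at most $N+K$ runs. Under Assumption 2(B), one can take $J'=J$.*

*Proof* Stage $j$ starts at most $m_j$ runs, so the bounds follow from the first assertion. Call a run *late* if it is started at a stage $j\ge J'$.

Suppose that (B) holds, and set $J'=J$. Consider a run started at a stage $l\ge J$ and an older run that is retained at that moment. By (T2), their candidates are not linked at stage $l$. By Lemma 1(d), their candidates are not linked at any later stage. By Lemma 1(c), their targets differ. Every run younger than a late run is itself late, so (T3) never applies to a late run. This proves the assertion.

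Suppose instead that (C) holds. Take disjoint wells $\mathcal W_i$, and take neighborhoods $\mathcal V_i$ of the minima such that runs started in $\mathcal V_i$ stay in the core of $\mathcal W_i$. By Lemma 3, we can choose $J'\ge J$ so that, at every stage $j\ge J'$, all leaders lie in $\bigcup_i\mathcal V_i$ and Lemma 2(c) applies to every well.

At these stages, two points in the same core are linked, by Lemmas 3 and 1(c). Points in different cores are not linked, by Lemma 2(c) applied to the well of the higher point. Thus, while a late run from $\mathcal V_i$ is retained, (T2) prevents another start in $\mathcal V_i$. All younger runs are then confined to other cores, so this run is never discarded. Its target is $\mathcal X_i$. □

To identify the minima, the algorithm must also make progress on all of its work.

**Assumption 4** Every evaluation takes finite time. Every point of the stream is eventually given to a worker, and so is every request in $Q$ unless its run is discarded first.

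Alternating between the stream and the oldest request in $Q$ satisfies the second part. Under Assumption 4, every stage takes place and every surviving run converges to its target.

**Lemma 4** *Let $\mathcal W$ be a well of a minimum $\mathcal X$.*

*(a) For large $j$, the best point $\hat x_j$ of $S_j\cap\mathcal W$ exists, is a leader, and satisfies $h(\hat x_j)\le h(\mathcal X)+\delta_j/8$. Moreover, $\operatorname{dist}(\hat x_j,\mathcal X)\to0$.*

*(b) If points $y_j$ approach $\mathcal X$ and points $y_j'$ approach a different minimum $\mathcal X'$, then $y_j$ and $y_j'$ are not linked at stage $j$ when $j$ is large.*

*Proof* For large $j$, a sample nearest to a point of $\mathcal X$ lies in $\mathcal W$ and has height at most $h(\mathcal X)+\delta_j/8$. Hence $\hat x_j$ exists and obeys the same bound. A better sample linked to $\hat x_j$ would lie in $\mathcal W$ by Lemma 2(c), which is impossible. Convergence follows from Lemma 2(a) and compactness.

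In (b), we may assume by symmetry that $h(\mathcal X')\le h(\mathcal X)$. Apply Lemma 2(c) to a well of $\mathcal X$ that is disjoint from $\mathcal X'$. □

**Theorem 2** *Let Assumptions 1–4 hold. Then the surviving runs converge to distinct minima, and every neighborhood of every minimum contains the target of a surviving run. In particular, a minimum with a neighborhood containing no other minimum is identified by exactly one surviving run. If $N<\infty$, exactly $N$ runs survive, one for each minimum.*

*Proof* Suppose that two surviving runs have the same target. Their candidates eventually descend to it, by (B) or by Lemma 3. They are then linked by Lemma 1(c), so the older run is discarded, a contradiction.

Next, let $\mathcal W$ be a well of $\mathcal X$ inside the given neighborhood, and suppose that no surviving run has its target in $\mathcal W$. Choose $J_1\ge J'$ so that Lemma 4(a), $r_j\le\rho$, and $9\delta_j/8\le\eta/2$ hold for all $j\ge J_1$. If $N<\infty$, use Theorem 1 to require also that no run starts at a stage $j\ge J_1$.

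Only finitely many runs start before stage $J_1$. Each is eventually discarded or converges to a minimum other than $\mathcal X$. By Lemma 4(b), there is a stage $j\ge J_1$ at which $\hat x_j$ is not linked to the candidate of any of these runs that is still retained. If $N<\infty$, then $\hat x_j$ starts a run, a contradiction.

If $N=\infty$, then (B) holds. A run started in $\mathcal W$ at a stage $l\ge J_1$ would survive and stay in $\mathcal W$, and its target would lie in $\mathcal W$ by Lemma 2(b). So there is no such run, and $\hat x_j$ must violate (T2). It is therefore linked to the candidate of a run that was started from a leader $y\notin\mathcal W$ at a stage $l$ with $J_1\le l\le j$. Since distinct leaders are not linked, $l<j$. By Lemma 1(d), $y$ and $\hat x_j$ are joined by an $(r_l/2,9\delta_l/16)$-chain.

If $h(y)\le h(\mathcal X)+\eta/2$, Lemma 2(b) puts $y$ in $\mathcal W$, a contradiction. Otherwise, append to the chain a point $y'\in S_l$ nearest to $\hat x_j$. Then

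$$h(y')\le h(\mathcal X)+\delta_l/4<h(y).$$

By Lemma 1(b), $y$ is linked at stage $l$ to the better sample $y'$. This contradicts the fact that $y$ was a leader. □

### 3.3 Choice of parameters

It remains to secure Assumption 3 without knowledge of $f$.

**Corollary 1** *Let the stream be drawn independently from a distribution with support $\mathcal D$. Choose $m_j$ so large that (3a) fails with probability at most $2^{-j}$. For the value version, Assumption 3 holds almost surely*

*(a) for every $f\in C^\omega$, if $\omega(r_j)\le\delta_j/j$ for all $j$;*

*(b) for every Hölder continuous $f$, of any exponent and constant, if $r_j=2^{-j^2}$.*

*In either case, Theorems 1 and 2 apply almost surely under their remaining assumptions, and $J$ depends only on the stream and the modulus of continuity of $f$.*

*Proof* Cover $\mathcal D$ by finitely many balls of radius $r_j/8$ centered in $\mathcal D$. Each has positive probability, so a suitable $m_j$ exists. The Borel–Cantelli lemma gives (3a) for large $j$. Take $h=f$. Then (3c) is trivial, and (3b) holds for large $j$ because $C\omega(r_j)=o(\delta_j)$ in case (a) and $Cr_j^\alpha=o(\delta_j)$ for every $\alpha>0$ in case (b). □

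**Corollary 2** *Let $\mathcal D$ be a convex body, let the stream be independent and uniform, and set $r_j=2^{-j^2}$ and $m_j=r_j^{-n-2}$. Assumption 3 holds almost surely*

*(a) for the value version, if $f$ is Hölder continuous;*

*(b) for the rank version, if $f$ is $C^k$ near $\mathcal D$ and at each point of $\mathcal D$ has a nonzero derivative of some order between $1$ and $k$.*

*In both cases, for the least valid $J$, the sum $\sum_{j<J}m_j$ has finite moments of every order.*

*Proof* Below, $C$ and $\kappa$ denote positive constants independent of $j$. The domain is covered by at most $Cr_j^{-n}$ balls of radius $r_j/8$ centered in $\mathcal D$. By convexity, each has probability at least $\kappa r_j^n$. Hence

$$\Pr[\text{(3a) fails}]\le Cr_j^{-n}\exp(-\kappa m_jr_j^n). \tag{4}$$

In case (a), take $h=f$. In case (b), take $h=F\circ f$, where $F(t)=\operatorname{vol}\{f\le t\}/\operatorname{vol}(\mathcal D)$. If $t<t'$ are values of $f$, then $\{t<f<t'\}$ is nonempty and relatively open. Thus $F$ is strictly increasing on $f(\mathcal D)$.

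We claim that $F$ is Hölder continuous. The sublevel estimate in [3] states that if $|\phi^{(l)}|\ge\lambda>0$ on an interval, then $\{|\phi|\le\varepsilon\}$ has measure at most $C_l(\varepsilon/\lambda)^{1/l}$. Around each point of $\mathcal D$, there is a cube on which $|\partial_v^lf|$ is bounded away from zero for an edge direction $v$ and some $1\le l\le k$. Fubini's theorem and a finite cover give

$$\operatorname{vol}\{|f-t|\le\varepsilon\}\le C\varepsilon^{1/k}\qquad(t\in\mathbb R,\ 0<\varepsilon\le1),$$

which proves the claim.

In both cases $h$ is Hölder continuous, so (3b) holds beyond a deterministic stage. In case (b), the Dvoretzky–Kiefer–Wolfowitz inequality [14] bounds the probability that (3c) fails by $2\exp(-m_j\delta_j^2/128)$.

Beyond a deterministic stage, then, (3a)–(3c) fail at stage $j$ with probability at most $C\exp(-\kappa/r_j)$. This decays faster than every power of $m_j$. Both conclusions follow, because $\sum_{j<J}m_j\le2m_{J-1}$ when $J>1$, and stage $J-1$ is the last failure. □

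Part (b) covers every nonconstant function that is real-analytic near $\mathcal D$. For a descent method, the moment bound applies to the number of discarded runs.

## 4 Limits of multistart algorithms

### 4.1 The radius test at a degenerate saddle

The proof of [12, Theorem 1] applies the MLSL bound outside neighborhoods of the minimizers. That bound is available only outside neighborhoods of all stationary points; see [15] and [9, Lemma 2]. The following example shows that the difference matters. Line numbers and conditions (S1)–(S5) in this subsection refer to [12].

**Proposition 1** *There is an instance with a polynomial objective, satisfying Assumptions 1–3 of [12], on which Algorithm 1 of [12] almost surely has infinitely many runs that evaluate a point other than their starting point.*

*Proof* Let $f(u,v)=v^2-u^4+u^6$ on $[-1,1]^2$. Its only local minimizers are $(\pm\sqrt{2/3},0)$. The local method moves from $(u,v)$ to $(u,0)$ and then to a nearest minimizer. Take tolerances $\mu=\nu=10^{-2}$. The three assumptions then hold.

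Use one worker, and serve the queue whenever it is nonempty. As in [12, Sect. 4.3], a run that requests a previously evaluated point receives the stored value and proceeds.

After $m$ samples, the radius is $r=(20\log m/(\pi m))^{1/2}$. Put $w=1/(mr)$. Let $E_m$ be the event that exactly one of the first $m$ samples lies in $[-2r,2r]\times[-2w,2w]$ and that this sample, $p$, lies in $[-r,r]\times[-w,w]$. Then

$$\Pr[E_m]=(1-4/m)^{m-1}\to e^{-4}.$$

By the Hewitt–Savage zero–one law, $E_m$ almost surely occurs infinitely often. On $E_m$, we have $f(p)\le w^2$. Every other sample within distance $r$ of $p$ has value at least $4w^2-16r^4$, which exceeds $w^2$ for large $m$. Thus $p$ satisfies (S2).

Suppose that only finitely many runs evaluate a second point. Then the local points form a finite set, which almost surely excludes the origin. From some iteration on, the queue is empty at Line 14, and sampling continues forever.

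For large $m$, the points $p$ therefore also satisfy (S1), (S4), and (S5). They tend to the origin and differ from it, so runs are started near the origin at arbitrarily late iterations. Line 13 either keeps such a run or kills it in favor of a run whose candidate is within $2\nu$ and which is consequently unfinished. In both cases the queue is nonempty at Line 14, a contradiction. □

Both versions of our Algorithm 1 succeed on this instance, by Corollary 2.

### 4.2 Necessary and sufficient regularity

From now on, $\mathcal D$ is a box and $n\ge2$. We consider arbitrary sequential algorithms whose actions are measurable functions of a random seed and earlier answers. An action is a query, the start of a run from any point, or a request for a run's next candidate. A query returns $f(x)$. For a *comparison-based* algorithm, it returns only the sign of $f(x)-f(x')$.

An algorithm *solves* a class of functions if the following holds for every member with finitely many local minimizers and every local method satisfying Assumptions 2(A) and 2(B). Almost surely, the algorithm starts finitely many runs and identifies every local minimizer.

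**Theorem 3** *Let $\Omega$ be a nonempty family of moduli. Some algorithm solves $\bigcup_{\omega\in\Omega}C^\omega$ if and only if there is a modulus $\omega^*$ such that $\omega(t)=O(\omega^*(t))$ as $t\downarrow0$ for each $\omega\in\Omega$. In particular, no algorithm solves the class of all continuous functions.*

For the second characterization, let $M=(M_k)$ be a nondecreasing log-convex sequence with $M_0=1$. The Denjoy–Carleman class $C^M$ consists of the smooth $f$ for which there are $C$ and $R$ with

$$\sup_{\mathcal D}|\partial^\alpha f|\le CR^{|\alpha|}\,|\alpha|!\,M_{|\alpha|}\qquad\text{for all }\alpha. \tag{5}$$

These classes are closed under sums, products, and composition [2,20]. The class is called *quasianalytic* if $\sum_kM_{k-1}/(kM_k)=\infty$.

We use the Denjoy–Carleman theorem [8, Sect. 1.3] in the following form. If the sum diverges, a function of the class on an interval is zero whenever it vanishes with all its derivatives at one point. If the sum converges, the class on $\mathbb R$ contains a nonzero function with compact support.

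**Theorem 4** *Some comparison-based algorithm solves $C^M$ if and only if $C^M$ is quasianalytic. In particular, a comparison-based algorithm solves the real-analytic functions, but none solves the $C^\infty$ functions.*

The negative halves of both theorems use only functions with at most two local minimizers, all of them interior. They use only strictly descent local methods that terminate after at most four steps. We construct these instances next and prove the theorems in Sect. 4.4.

### 4.3 Hard instances

After an affine change of variables, $\mathcal D=[0,4]\times[-1,1]^{n-1}$. Write $x=(s,y)$ with $s\in[0,4]$. Fix a smooth even function $b$ with $b(0)=1$ that decreases strictly on $[0,1]$ and vanishes on $[1,\infty)$. Define $\sigma\in(0,1)$ by $b(\sigma)=1/2$, and set

$$f_0(s,y)=s+2\int_s^\infty b(\tau)\,d\tau+b(s)\|y\|^2.$$

Then $f_0=s$ for $s\ge1$, and the only local minimizer of $f_0$ is $(\sigma,0)$.

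Let $\beta(t)=2\int_{t-1}^{t+1}b(\tau)\,d\tau$, which is supported in $[-2,2]$. The function $t-\beta(t)$ decreases strictly on $[-1-\sigma,-1+\sigma]$ and increases strictly on either side of this interval. Let $B(t)=A\,b(t/\Lambda)$, where $A\ge1$ and then $\Lambda\ge4$ are chosen so that $B\ge\beta$ and $|B'|\le1/2$. Put

$$d_j=2^{-j}/\Lambda,\qquad \beta_j(s)=d_j\,\beta\!\left(\frac{s-2}{d_j}\right),\qquad B_j(s)=d_j\,B\!\left(\frac{s-2}{d_j}\right).$$

Both $\beta_j$ and $B_j$ vanish for $|s-2|\ge2^{-j}$.

Let $\mathcal Y\subset(-1,1)^{n-1}$ be an open ball. A *peak at $\xi\in\mathcal Y$* is a Lipschitz function $a:\mathbb R^{n-1}\to[0,1]$ with compact support in $\mathcal Y$ and $a(\xi)=1$. Along each ray from $\xi$, it must decrease strictly until it vanishes and remain zero thereafter. Given two peaks $a$ and $e$ at $\xi$, define the *closed trap* and the *open trap* of index $j$ over $\mathcal Y$ by

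$$a(y)\beta_j(s)\qquad\text{and}\qquad a(y)\beta_j(s)+e(y)\bigl(B_j(s)-\beta_j(s)\bigr). \tag{6}$$

Both take values in $[0,Ad_j]$. They agree off the support of $e$, which can be arbitrarily narrow.

An *instance* is $f_0$ minus a finite or infinite sum of traps with distinct indices over disjoint balls. It is continuous, since the sum converges uniformly. We determine its local minimizers with $s\ge1$.

- Where all traps vanish, decreasing $s$ decreases $f$.
- Where a trap is positive and $y\ne\xi$, moving $y$ toward $\xi$ decreases $f$.
- On the line $y=\xi$ of an open trap, $f=s-B_j(s)$ is strictly increasing.
- On the line $y=\xi$ of a closed trap, $f=s-\beta_j(s)$ has one local minimizer, $p=(2+d_j(\sigma-1),\xi)$. It is a local minimizer of $f$, because $f\ge s-\beta_j(s)$ nearby.

Thus the local minimizers are $(\sigma,0)$ and one point $p$ for each closed trap.

Each instance comes with the following local method. If $s>1$ and $y$ lies in the ball of a trap, first move to $(s,\xi)$. If that trap is closed and $s\ge2-d_j(1+\sigma)$, move to $p$ and stop. In all other cases, lower $s$ to $1$ if it exceeds $1$, then move $y$ to $0$, and finally move to $(\sigma,0)$.

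The objective is nonincreasing on each of these segments. A run whose starting point is not over $\mathcal Y$ is unaffected by the trap over $\mathcal Y$ and cannot end at its minimizer. We reveal the whole path as soon as a run starts, which can only help the algorithm.

We need peaks whose centers cannot be located exactly. Let $\mathcal Y$ have radius $3\rho$, and let $\xi$ range over the points obtained by moving its center less than $\rho$ along the first coordinate. Write $y=(y_1,y')$. For comparison-based algorithms, use

$$a_\xi(y)=b(\|y-\xi\|^2/\rho^2). \tag{7}$$

For general algorithms, use

$$a_\xi(y)=\max\{0,\ 1-(\varphi_\xi(y_1)+\|y'-\xi'\|)/\rho\}. \tag{8}$$

Here $\varphi_\xi$ is continuous, vanishes at $\xi_1$, and is piecewise affine with rational coefficients off $\xi_1$. Its slopes lie in $[-3,-1]$ to the left of $\xi_1$ and in $[1,3]$ to the right. To obtain it, interpolate rational nodes that accumulate only at $\xi_1$ and lie sufficiently close to the graph of $2|y_1-\xi_1|$. In both settings, the second peak will be $e(y)=b(\|y-\xi\|^2/w^2)$ for some small $w$.

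**Lemma 5** *Suppose that an algorithm almost surely identifies every local minimizer of each instance made of one closed trap and finitely many open traps, with the peaks just specified. Then there are open traps $T_1,T_2,\ldots$, whose supports shrink to a point, with the following property. For every infinite $I\subseteq\mathbb N$, the algorithm almost surely starts infinitely many runs on*

$$f_I=f_0-\sum_{j\in I}T_j,$$

*although $f_I$ has only one local minimizer.*

*Proof* We construct the traps inductively, together with open balls $\mathcal Z_1\supset\mathcal Z_2\supset\cdots$ in $(-1,1)^{n-1}$. The trap $T_j$ will lie over a ball $\mathcal Y_j$, and $\mathcal Y_j$ and $\mathcal Z_{j+1}$ will be disjoint with closures in $\mathcal Z_j$.

Given $\mathcal Z_j$, choose any ball $\mathcal Y_j$ with closure in $\mathcal Z_j$. For $I'\subseteq\{1,\ldots,j-1\}$, run the algorithm on $f_{I'}-a_\xi\beta_j$. To identify the new minimizer, it must almost surely start a run over $\mathcal Y_j$. Let $V(I',\xi)$ be the set of $y$-coordinates of all points queried or used as starting points before the first such run. This set is almost surely finite.

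We claim that, for all but countably many $\xi$, almost surely $\xi\notin V(I',\xi)$. Before the first start over $\mathcal Y_j$, the paths of runs do not depend on $\xi$. Each answer to a query is given by one of countably many Borel functions of the query, and this countable family does not depend on $\xi$. For comparisons, the functions are the constants $-1$, $0$, and $1$. For values, they arise from (8) by replacing $\varphi_\xi(y_1)$ with $qy_1+q'$, where $q,q'\in\mathbb Q$.

A finite sequence of such functions determines the algorithm's next action as a measurable function of the seed. Hence $V(I',\xi)$ lies in a countable family of random points that does not depend on $\xi$. Each of these random points has at most countably many atoms, which proves the claim.

Fix a $\xi$ that works for all of the finitely many sets $I'$. Also fix a point $\zeta\in\mathcal Z_j\setminus\overline{\mathcal Y_j}$ that almost surely lies in none of the sets $V(I',\xi)$; again, only countably many points are excluded. Since these sets are finite, every sufficiently small $w\le2^{-j}$ satisfies

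$$\Pr\bigl[V(I',\xi)\text{ meets }\mathcal B(\xi,w)\cup\mathcal B(\zeta,w)\bigr]\le2^{-j}\qquad\text{for every }I'. \tag{9}$$

Choose such a $w$ for which the closures of the two balls lie in $\mathcal Y_j$ and $\mathcal Z_j\setminus\overline{\mathcal Y_j}$, respectively. Let $T_j$ be the open trap with peaks $a_\xi$ and $e$, and set $\mathcal Z_{j+1}=\mathcal B(\zeta,w)$. The supports of the traps then shrink to a point.

Now let $j\in I$ and $I'=I\cap\{1,\ldots,j-1\}$. The instances $f_I$ and $f_{I'}-a_\xi\beta_j$ agree except over the two balls in (9). Their local methods agree except for starts over $\mathcal Y_j\cup\mathcal Z_{j+1}$. Run the algorithm on both with the same seed. With probability at least $1-2^{-j}$, it receives identical answers until it starts a run over $\mathcal Y_j$.

By the Borel–Cantelli lemma, the algorithm run on $f_I$ almost surely starts a run over $\mathcal Y_j$ for all but finitely many $j\in I$. These balls are disjoint, so it starts infinitely many runs. □

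### 4.4 Proofs of Theorems 3 and 4

*Proof of Theorem 3* If $\omega^*$ exists, the union lies in $C^{\omega^*}$. Algorithm 1 solves this class by Corollary 1(a).

Conversely, suppose that an algorithm solves the union. Instances with finitely many traps are Lipschitz, so they belong to every $C^\omega$, and Lemma 5 applies. Let $L_j>0$ be a Lipschitz constant for $T_j$, and put $t_j=d_j/L_j$.

Suppose that, for some $\omega\in\Omega$, the set $I=\{j:\omega(t_j)\ge d_j\}$ is infinite. For $j\in I$ and $t=\|x-x'\|$, concavity and monotonicity give

$$|T_j(x)-T_j(x')|\le Ad_j\min\{1,t/t_j\}\le A\,\omega(t).$$

The traps are nonnegative and have disjoint supports, so their sum equals their supremum and obeys the same bound. Thus $f_I\in C^\omega$, and Lemma 5 shows that the algorithm fails on it.

It follows that $C_\omega=\sup_j\omega(t_j)/d_j$ is finite for each $\omega\in\Omega$. For all $j$ and $t$,

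$$\omega(t)\le\omega(t_j)(1+t/t_j)\le C_\omega(d_j+t/t_j).$$

Hence $\omega\le C_\omega\omega^*$, where $\omega^*(t)=\inf_j(d_j+t/t_j)$. This function is concave and nondecreasing, and it tends to $0$ as $t\downarrow0$. It is positive for $t>0$ because $\Omega$ is nonempty. It is therefore the required modulus.

Finally, no modulus $\omega^*$ dominates all moduli, since it does not dominate $\sqrt{\omega^*}$. □

*Proof of Theorem 4* Let $C^M$ be quasianalytic, and let $f\in C^M$ have finitely many local minimizers. Then $f$ is not constant. The Denjoy–Carleman theorem, applied along segments, shows that $f$ has a nonzero derivative of positive order at every point. By compactness, these orders can be bounded. Since $f$ extends smoothly beyond the box, Corollary 2(b) applies. So the rank version of Algorithm 1 solves $C^M$.

Now let $C^M$ be nonquasianalytic, and suppose that a comparison-based algorithm solves it. We first pass to a slightly smaller class. Put

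$$\mu_k=\frac{M_k}{M_{k-1}},\qquad \tau_k=\sum_{i\ge k}\frac1{i\mu_i},\qquad \mu_k'=\max\Bigl\{1,\ \max_{i\le k}\mu_i\sqrt{\tau_i}\Bigr\},\qquad M_k'=\prod_{i=1}^k\mu_i'.$$

The sequence $M'$ is nondecreasing and log-convex. It is nonquasianalytic, because

$$\sum_k\frac1{k\mu_k'}\le\sum_k\frac{\tau_k-\tau_{k+1}}{\sqrt{\tau_k}}\le2\sqrt{\tau_1}.$$

Since $\mu_k\uparrow\infty$ and $\tau_k\downarrow0$, we have $\mu_k'/\mu_k\to0$, and hence $(M_k'/M_k)^{1/k}\to0$. Every function in $C^{M'}$ therefore satisfies (5) for $M$ with $R=1$.

We can take $b$ in $C^{M'}$. Square and rescale a nonzero compactly supported member of the class so that its support has convex hull $[0,1/2]$. Its convolution $\psi$ with the indicator function of $[0,1/2]$ is positive exactly on $(0,1)$. Set $b(t)=\int_{|t|}^\infty\psi\big/\int_0^1\psi$. Then $b'(t)$ is a constant multiple of $\psi(-t)-\psi(t)$, so $b$ belongs to the class.

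With the peaks (7), all instances with finitely many traps lie in $C^{M'}\subseteq C^M$. Apply Lemma 5, let $f=f_{\mathbb N}$, and let $x_\infty$ be the point to which the traps shrink. Near every other point, only finitely many traps are nonzero, so $f$ is of class $C^{M'}$ there.

It remains to smooth $f$ at $x_\infty$ without changing any comparison. Enumerate the nondegenerate closed intervals with rational endpoints that omit $f(x_\infty)$ as $[q_k-\rho_k,q_k+\rho_k]$, and set

$$g_k(t)=\int_{-\infty}^t b\!\left(\frac{\tau-q_k}{\rho_k}\right)d\tau.$$

Each $g_k\circ f$ is constant near $x_\infty$ and locally of class $C^{M'}$ elsewhere. By compactness, it belongs to $C^{M'}$. Thus it satisfies (5) for $M$ with $R=1$ and some constant $C_k\ge\sup g_k$.

The function $g=\sum_k2^{-k}g_k/C_k$ is strictly increasing, and termwise differentiation gives $g\circ f\in C^M$. The functions $g\circ f$ and $f$ have the same comparisons and the same single local minimizer, and the same local method is valid for both. The algorithm therefore starts infinitely many runs on $g\circ f$, a contradiction.

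The last assertion of the theorem follows by taking $M_k=1$ and $M_k=k!$. □

## 5 Discussion

Under the stated assumptions on the minima, the local method, and the scheduling, identifying every minimum with finitely many runs requires neither differentiability nor tolerances fitted to the objective. One modulus of continuity for the class, with an unknown constant, is enough. Theorem 3 shows that this requirement cannot be weakened among classes defined by moduli.

The information used by the starting test also matters. With function values, Algorithm 1 solves all Lipschitz problems. With comparisons alone, which is all that the tests in MLSL and APOSMM use, Theorem 4 shows that even infinite differentiability does not suffice without further knowledge of $f$.

Our results concern a new starting test rather than APOSMM itself, and we report no numerical experiments. The sample sizes in Corollary 2 were chosen to keep the proof short and are impractically large. For the value version on a convex body, (4) shows that $m_jr_j^n/\log(1/r_j)\to\infty$ is enough for Assumption 3, and $r_j=2^{-j}/j$ is admissible for Lipschitz objectives.

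Like [12], we assume exact evaluations and a local method that converges to a minimum, and we provide no stopping rule. The lower bounds are worst-case over local methods. It would be interesting to know whether they persist for a fixed method, such as gradient flow.

## References

1. Bertsekas, D.P.: Nonlinear Programming, 2nd edn. Athena Scientific, Belmont (1999)
2. Bierstone, E., Milman, P.D.: Resolution of singularities in Denjoy–Carleman classes. Selecta Math. **10**(1), 1–28 (2004)
3. Carbery, A., Christ, M., Wright, J.: Multidimensional van der Corput and sublevel set estimates. J. Am. Math. Soc. **12**(4), 981–1015 (1999)
4. Chaudhuri, K., Dasgupta, S., Kpotufe, S., von Luxburg, U.: Consistent procedures for cluster tree estimation and pruning. IEEE Trans. Inf. Theory **60**(12), 7900–7912 (2014)
5. Chazal, F., Guibas, L.J., Oudot, S.Y., Skraba, P.: Persistence-based clustering in Riemannian manifolds. J. ACM **60**(6), Article 41 (2013)
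6. Donoho, D.L.: One-sided inference about functionals of a density. Ann. Stat. **16**(4), 1390–1420 (1988)
7. Henneuse, H.: Persistence-based modes inference. arXiv:2407.15449 (2024)
8. Hörmander, L.: The Analysis of Linear Partial Differential Operators I, 2nd edn. Springer, Berlin (1990)
9. Jaiswal, P., Larson, J.: Multistart algorithm for identifying all optima of nonconvex stochastic functions. arXiv:2108.13504 (2021)
10. Jiang, H., Kpotufe, S.: Modal-set estimation with an application to clustering. arXiv:1606.04166 (2016)
11. Larson, J., Wild, S.M.: A batch, derivative-free algorithm for finding multiple local minima. Optim. Eng. **17**(1), 205–228 (2016)
12. Larson, J., Wild, S.M.: Asynchronously parallel optimization solver for finding multiple minima. Math. Program. Comput. **10**, 303–332 (2018)
13. Locatelli, M.: Relaxing the assumptions of the multilevel single linkage algorithm. J. Glob. Optim. **13**, 25–42 (1998)
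14. Massart, P.: The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. Ann. Probab. **18**(3), 1269–1283 (1990)
15. Rinnooy Kan, A.H.G., Timmer, G.T.: Stochastic global optimization methods, part I: clustering methods. Math. Program. **39**(1), 27–56 (1987)
16. Rinnooy Kan, A.H.G., Timmer, G.T.: Stochastic global optimization methods, part II: multi level methods. Math. Program. **39**(1), 57–78 (1987)
17. Safey El Din, M., Scholten, G., Trélat, E.: Probabilistic algorithm for computing all local minimizers of Morse functions on a compact domain. arXiv:2507.13071 (2025)
18. Stephens, C.P., Baritompa, W.: Global optimization requires global information. J. Optim. Theory Appl. **96**(3), 575–588 (1998)
19. Stuetzle, W.: Estimating the cluster tree of a density by analyzing the minimal spanning tree of a sample. J. Classif. **20**(1), 25–47 (2003)
20. Thilliez, V.: On quasianalytic local rings. Expo. Math. **26**(1), 1–23 (2008)
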